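# On a Short Proof of Local Quadratic Convergence for Grasping Force Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Grasping force optimization can be posed as the minimization of $\mathrm{Tr}(CP)-\log\det P$ over positive definite matrices satisfying linear equations. The main theorem of Liu, Xu, and Li states that after a full Newton step ending at a positive definite matrix, the length of the constrained Riemannian gradient is at most the square of its previous value. We prove this by evaluating the defining equation of the gradient in one direction and completing a square. The proof needs no Lagrange multipliers, least-squares formula, or group action. It covers real and complex matrices and any number of constraints. The same argument gives an eventual quadratic rate for three step size rules when the feasible set is bounded. It also extends the theorem to logarithmically homogeneous self-concordant barriers with negative curvature.**

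***Index Terms*—Convergence analysis, Dikin ellipsoid, grasping force optimization, Newton algorithm, semidefinite programming, step size selection.**

## I. Introduction

A robotic hand holds an object by contact forces that balance the load and stay inside their friction cones. These forces must be recomputed as the object moves, so the convergence rate of the optimization algorithm matters.

Buss *et al.* [2] expressed the friction constraints as positive definiteness of a matrix. This led to Dikin-type algorithms [3], to a formulation by linear matrix inequalities [4], and to the quadratically convergent Newton algorithms of Helmke *et al.* [5]. Liu, Xu, and Li [1] studied these methods together, measuring progress by the length $d_2$ of the constrained Riemannian gradient, also called the Newton decrement. Their main result [1, Theorem 4] is that successive positive definite iterates of the full Newton step satisfy

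$$d_2(P_{k+1})\le d_2(P_k)^2. \tag{1}$$

Inequality (1) has an earlier history in interior point theory. It goes back to Roos and Vial [6] for linear programming, and matrix versions are due to Faybusovich [7] and He *et al.* [8]; see also [9]. In this line of work, as in [1], one writes $d_2$ as a least-squares residual and reuses the old multipliers at the new point. Nesterov and Todd [10] obtained related estimates for self-scaled barriers. The standard bound for self-concordant functions [11] is $(d_2/(1-d_2))^2$ for $d_2<1$, which does not imply (1).

This paper has three aims. First, we prove (1) by showing that the difference of its two sides is the trace of a product of two positive semidefinite matrices. Second, for a bounded feasible set, we adapt the calculation to the step sizes of Algorithms 2–4 of [1]. Third, we carry the argument over to logarithmically homogeneous self-concordant barriers with negative curvature.

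The ingredients are known. They are the inclusion of the Dikin ellipsoid in the cone [11] and the convexity of matrix inversion, whose general form is negative curvature [10], [12]. The closest precedents for our use of them are [13] and [14]. Nesterov and Tunçel [13, Theorem 6 and (1.18)] record that the linearization error of the gradient lies, up to sign, in the dual cone, and that vectors in that cone have easily bounded local norms. Dahl *et al.* [14, Proposition 3.2] estimate Hessians using a test point similar to ours. Our contribution is the direct derivation of (1) from these ingredients.

Sections II and III set up the problem and its gradient, and Section IV lists the step size rules. Section V contains the convergence results, Section VI compares the proof with earlier ones, and Section VII concludes. The proof of (1) is in Section V-A and depends only on Sections II and III.

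## II. The Max-Det Problem

Let $S^n$ be the real vector space of $n\times n$ real symmetric matrices, or of complex Hermitian matrices. The latter case arises for soft finger contacts. We write $P>0$ for positive definiteness and $P\ge0$ for positive semidefiniteness. Given $C,B_1,\dots,B_m\in S^n$ and $f\in\mathbb R^m$, put

$$\begin{aligned}
\Omega&=\{P\in S^n\mid P>0,\ \mathrm{Tr}(B_iP)=f_i,\ i=1,\dots,m\},\\
T&=\{\xi\in S^n\mid \mathrm{Tr}(B_i\xi)=0,\ i=1,\dots,m\}.
\end{aligned}$$

*Problem 1: Max-Det Problem:*

$$\min_{P\in\Omega}\ \Phi(P)=\mathrm{Tr}(CP)-\log\det P. \tag{2}$$

In grasping, $P$ encodes the finger forces, and six equations balance the external wrench. Here $m$ is arbitrary, so $T$ can be any subspace, and any block structure can be included among the constraints. Boundedness of $\Omega$ is assumed only where stated.

## III. Riemannian Metric and Constrained Gradient

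For $P>0$, the derivative of $\Phi$ is $D\Phi(P)(\xi)=\mathrm{Tr}((C-P^{-1})\xi)$. Its Hessian is the inner product

$$\langle\xi,\eta\rangle_P=\mathrm{Tr}(P^{-1}\xi P^{-1}\eta), \tag{3}$$

with norm $\|\cdot\|_P$. In particular,

$$\langle P,\xi\rangle_P=\mathrm{Tr}(P^{-1}\xi),\qquad \langle P,P\rangle_P=n. \tag{4}$$

The constrained gradient $V=\mathrm{grad}_T\Phi(P)$ is, by definition, the unique $V\in T$ such that

$$\langle V,\xi\rangle_P=\mathrm{Tr}((C-P^{-1})\xi),\qquad\forall\xi\in T, \tag{5}$$

and $d_2(P)=\|V\|_P$. By (4), equation (5) also reads

$$\mathrm{Tr}(C\xi)=\langle P+V,\xi\rangle_P,\qquad\forall\xi\in T. \tag{6}$$

We use two elementary facts. The first is

$$\mathrm{Tr}(AB)\ge0\qquad\text{for } A,B\ge0, \tag{7}$$

which follows by writing $B$ as a sum of matrices $bb^*$. The second is the Dikin ellipsoid inclusion.

*Lemma 1:* If $P>0$, $\xi\in S^n$, and $\|\xi\|_P\le1$, then $P+\xi\ge0$. If $\|\xi\|_P<1$, then $P+\xi>0$.

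*Proof:* The squares of the eigenvalues of $P^{-1/2}\xi P^{-1/2}$ sum to $\|\xi\|_P^2$. Each eigenvalue is therefore at least $-\|\xi\|_P$, and so $P+\xi\ge(1-\|\xi\|_P)P$. □

## IV. Newton Recursion and Step Size Rules

Since (3) is the Hessian of $\Phi$, the Newton direction is $-V$. We consider the recursion

$$P_{k+1}=P_k-t_k\,\mathrm{grad}_T\Phi(P_k), \tag{8}$$

which stays at $P_k$ if the gradient vanishes. The main theorem concerns the full step $t_k=1$.

To describe the other rules, suppose that $\Omega$ is bounded, $P\in\Omega$, and $d=d_2(P)>0$. The function $\phi(t)=\Phi(P-tV)$ is strictly convex on a bounded open interval and tends to infinity at both ends. Let $t^*$ be its minimizer. We keep the numbering of [1].

*Algorithm 2: Dikin-Type Step [3]:* Minimize $\phi$ subject to $0\le t\le1/d$, which gives $t=\min(t^*,1/d)$. We include the endpoint $1/d$, omitted in [1], so that the minimum is always attained.

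*Algorithm 3: Estimated Step [5]:* Take

$$\hat t=\frac{1+2d-\sqrt{1+4d}}{2d^2}=\frac{2}{1+2d+\sqrt{1+4d}}. \tag{9}$$

*Algorithm 4: Recursively Estimated Step [5]:* Starting from $t=0$, apply Algorithm 3 one or more times to the restriction of $\Phi$ to the line $P-tV$.

## V. Convergence Analysis

### A. The Full Newton Step

*Theorem 1 ([1, Theorem 4]):* Let $P\in\Omega$, and suppose that $Q=P-\mathrm{grad}_T\Phi(P)$ is positive definite. Then

$$d_2(Q)\le d_2(P)^2.$$

*Proof:* Let $V$ and $W$ be the constrained gradients at $P$ and $Q$. We may assume $W\ne0$. Put

$$X=Q+W/\|W\|_Q.$$

Then $X-Q\in T$, and $X\ge0$ by Lemma 1. Taking $\xi=X-Q$, first in (5) at $Q$ and then in (6) at $P$, gives

$$\begin{aligned}
d_2(Q)&=\mathrm{Tr}\big((C-Q^{-1})(X-Q)\big)\\
&=\langle P+V,X\rangle_P-\langle P+V,P-V\rangle_P-\mathrm{Tr}(Q^{-1}X)+n\\
&=d_2(P)^2-\mathrm{Tr}\big((Q^{-1}-2P^{-1}+P^{-1}QP^{-1})X\big).
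\end{aligned} \tag{10}$$

The last line uses $\langle P+V,P-V\rangle_P=n-d_2(P)^2$ and $P+V=2P-Q$. The matrix multiplying $X$ is

$$R=(Q^{-1}-P^{-1})\,Q\,(Q^{-1}-P^{-1})\ge0,$$

so $\mathrm{Tr}(RX)\ge0$ by (7). □

*Corollary 1:* If $P_0\in\Omega$ and $d_2(P_0)<1$, then (8) with $t_k=1$ remains in $\Omega$, and $d_2(P_k)\le d_2(P_0)^{2^k}$.

*Proof:* If $P_k\in\Omega$ and $d_2(P_k)<1$, then $P_{k+1}\in\Omega$ by Lemma 1. Apply Theorem 1 and induction. □

*Remark 1:* The condition $Q>0$ says only that $d_2(Q)$ is defined. It is implicit in [1], whose proof uses $Q^{1/2}$. Theorem 1 places no bound on $d_2(P)$.

*Remark 2:* The inequality is sharp. For $n=1$, $C=1$, and no constraints, we have $d_2(p)=|1-p|$, and the step sends $p$ to $2p-p^2$. Equality holds for all $0<p<2$.

### B. The Step Sizes of Algorithms 2–4

In [1, Remark 3], the rate of these algorithms is inferred from the full step on the ground that they choose a better step size. A smaller value of $\Phi$ does not by itself give a smaller value of $d_2$, so we supply a direct argument. Quadratic convergence of Algorithms 3 and 4 in the Euclidean distance was proved in [5].

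*Theorem 2:* Let $\Omega$ be bounded and $P_0\in\Omega$. Write $d_k=d_2(P_k)$, and let $t_k^*$ be the minimizing step at $P_k$. Suppose that, whenever $d_k>0$, the step in (8) satisfies

$$\frac1{1+2d_k}\le t_k\le t_k^*. \tag{11}$$

Then $P_k$ converges to the unique solution of Problem 1, $d_k\to0$, and

$$d_{k+1}\le8d_k^2\qquad\text{whenever } d_k<1/2.$$

Algorithms 2–4, as stated in Section IV, satisfy (11).

*Proof:* The proof is given in the Appendix. □

### C. Barriers With Negative Curvature

Calculation (10) is the tangent inequality for a concave function, and in that form it needs no matrices. Let $K\subset\mathbb R^N$ be a closed convex cone with nonempty interior. Let $F$ be a $C^2$ function on $\operatorname{int}K$ with positive definite Hessian $\langle\cdot,\cdot\rangle_x$. Consider the following conditions.

- (a) $DF(x)(x)$ is a constant $-\nu$.
- (b) $x+\xi\in K$ whenever $x\in\operatorname{int}K$ and $\|\xi\|_x\le1$.
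- (c) For each $z\in K$, the function $x\mapsto DF(x)(z)$ is concave.

Every logarithmically homogeneous self-concordant barrier of a pointed cone satisfies (a) and (b) [11], [14, Section 2.2]. Condition (c) is the definition of negative curvature [14, Definition 3.1]. It holds for self-scaled barriers [10], and for $-\log p$ on the hyperbolicity cone of a hyperbolic polynomial $p$ [12].

Fix a subspace $T$ and put $\Phi(x)=c^Tx+F(x)$. As before, the constrained gradient at $x$ is the vector $v\in T$ with $\langle v,\xi\rangle_x=D\Phi(x)(\xi)$ for all $\xi\in T$, and $d_2(x)=\|v\|_x$.

*Theorem 3:* Assume (a)–(c). If $x$ and $y=x-v$ lie in $\operatorname{int}K$, then $d_2(y)\le d_2(x)^2$.

*Proof:* Let $w$ be the constrained gradient at $y$, which we may assume is nonzero. By (b), $z=y+w/\|w\|_y\in K$. By (a) and (c), the function

$$\psi(u)=D\Phi(u)(z-u)=c^T(z-u)+DF(u)(z)+\nu$$

is concave. Hence

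$$\begin{aligned}
d_2(y)=\psi(y)&\le\psi(x)-D\psi(x)(v)\\
&=D\Phi(x)(z-x)-\langle v,z-x\rangle_x+D\Phi(x)(v).
\end{aligned}$$

The first two terms cancel because $z-x\in T$. The last equals $d_2(x)^2$. □

## VI. Comparison With Earlier Proofs

The proof in [1] first establishes that $GL(n)$ acts by isometries and that the gradient is equivariant. It then derives a least-squares formula for $d_2$, proves (1) at $P=I$, and transports the result to general $P$.

The shortest earlier proof known to us is that of the method of approximate centers [6], [8], [9], which avoids the group action. Reconstructed in our notation, it has four steps.

1. Introduce multipliers to write $V=PSP-P$, where $S=C-\sum_i y_iB_i$.
2. Show that at every point $d_2(P)=\min_y\|P^{1/2}(C-\sum_i y_iB_i)P^{1/2}-I\|_F$.
3. Insert the multipliers of $P$ into this formula at $Q$, and use $I-SQ=(I-SP)^2$.
4. Pass to eigenvalues by similarity, and apply $\sum\lambda_i^4\le(\sum\lambda_i^2)^2$.

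The proof of Theorem 1 never solves for $V$ and needs no second characterization of $d_2$. Its only lemma is one that the earlier approaches also need to keep their iterates positive definite. Table I summarizes the differences.

**TABLE I. Ingredients of the Three Proofs**

| Ingredient | Liu *et al.* | Approximate centers | Section V-A |
|---|---|---|---|
| Group action and reduction to $P=I$ | yes | no | no |
| Multiplier formula for the step | yes | yes | no |
| Least-squares formula for $d_2$ | yes | yes | no |
| Lemma 1 | for feasibility | for feasibility | for feasibility and $X\ge0$ |
| Final estimate | $\lVert A^2\rVert_F\le\lVert A\rVert_F^2$ | $\lVert A^2\rVert_F\le\lVert A\rVert_F^2$ | $\mathrm{Tr}(RX)\ge0$ |

*Remark 3:* The earlier proofs pass through the finer bound $d_2(Q)^2\le\mathrm{Tr}((P^{-1}V)^4)$. This also follows from (10). Indeed, $RQ=(P^{-1}V)^2$ has trace $d_2(P)^2$, so

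$$d_2(Q)=-\mathrm{Tr}(R(X-Q))=-\langle QRQ,X-Q\rangle_Q.$$

Since $\|X-Q\|_Q=1$, the Cauchy–Schwarz inequality gives $d_2(Q)^2\le\mathrm{Tr}((RQ)^2)$.

## VII. Conclusion

For a full Newton step between positive definite matrices, the main theorem of [1] follows from the identity $d_2(P)^2-d_2(Q)=\mathrm{Tr}(RX)$, in which both $R$ and $X$ are positive semidefinite. With one additional term, the calculation handles Algorithms 2–4 on bounded feasible sets. Written as a tangent inequality, it applies to every barrier satisfying (a)–(c).

## Appendix: Proof of Theorem 2

Fix $P\in\Omega$ with constrained gradient $V$ and $d=d_2(P)>0$.

First, we show that if $t>0$ and $Q=P-tV>0$, then

$$d_2(Q)\le t^2d^2+|1-t|\,d\,(1+td). \tag{12}$$

We may assume that the constrained gradient $W$ at $Q$ is nonzero. Put $\xi=W/\|W\|_Q$. By (6),

$$\mathrm{Tr}(C\xi)=\langle P+tV,\xi\rangle_P+(1-t)\langle V,\xi\rangle_P.$$

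Calculation (10), with $tV$ in place of $V$, therefore gives

$$d_2(Q)\le t^2d^2+(1-t)\langle V,\xi\rangle_P.$$

Let $s=1+td$. Lemma 1 gives $dP+V\ge0$, so $Q\le sP$ and $P^{-1}\le sQ^{-1}$. Applying (7) twice,

$$\|\xi\|_P^2\le s\,\mathrm{Tr}(Q^{-1}\xi P^{-1}\xi)\le s^2\|\xi\|_Q^2=s^2.$$

Thus $|\langle V,\xi\rangle_P|\le ds$, which proves (12).

Second, we locate the steps. Let $a_i$ be the eigenvalues of $P^{-1/2}VP^{-1/2}$, so that $\sum a_i^2=d^2$ and $|a_i|\le d$. By (6), $\mathrm{Tr}(CV)=\sum a_i+d^2$. Hence

$$\phi'(t)=-\mathrm{Tr}(CV)+\sum_i\frac{a_i}{1-ta_i}=-d^2+\sum_i\frac{ta_i^2}{1-ta_i}.$$

For $t\ge0$ in the domain of $\phi$, it follows that

$$d^2\Big(\frac{t}{1+td}-1\Big)\le\phi'(t)\le d^2\Big(\frac{t}{1-td}-1\Big), \tag{13}$$

where the upper bound requires $t<1/d$. The interval $[0,1/d)$ lies in the domain by Lemma 1. The upper bound gives $t^*\ge1/(1+d)$. The lower bound, evaluated at $t^*$, gives $t^*\le1/(1-d)$ when $d<1$.

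Since $1\le\sqrt{1+4d}\le1+2d$, formula (9) yields

$$\frac1{1+2d}\le\hat t\le\frac1{1+d}\le t^*.$$

So Algorithms 2 and 3 satisfy (11). The first inner iterate of Algorithm 4 is $\hat t$. The inequality $0<\hat t\le t^*$ also holds for the problem restricted to the line. Each later inner iterate therefore moves toward the minimizer without passing it, and Algorithm 4 satisfies (11) as well.

Third, we prove convergence. On $[0,1/(1+2d)]$, (13) gives $\phi'(t)\le-d^3/(1+d)$. Since $\phi$ decreases on $[0,t^*]$, condition (11) implies

$$\Phi(P_k)-\Phi(P_{k+1})\ge\frac{d_k^3}{(1+d_k)(1+2d_k)}.$$

The set $\{P\in\Omega\mid\Phi(P)\le\Phi(P_0)\}$ is compact, because $\Omega$ is bounded and $\Phi$ tends to infinity at its relative boundary. The decreases are therefore summable, and $d_k\to0$. By (5), $|D\Phi(P_k)(\eta)|\le d_k\|\eta\|_{P_k}$ for all $\eta\in T$, so every limit point of $P_k$ is stationary on $\Omega$. By strict convexity, it is the unique minimizer.

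Finally, if $0<d_k<1/2$, then $1/(1+2d_k)\le t_k\le1/(1-d_k)$. Thus $t_k\le2$, $|1-t_k|\le2d_k$, and $t_kd_k\le1$. Substitution in (12) gives $d_{k+1}\le4d_k^2+4d_k^2=8d_k^2$. The case $d_k=0$ is trivial. □

## References

[1] G. Liu, J. Xu, and Z. Li, "On geometric algorithms for real-time grasping force optimization," *IEEE Trans. Control Syst. Technol.*, 2004, doi:10.1109/TCST.2004.833630.

[2] M. Buss, H. Hashimoto, and J. B. Moore, "Dextrous hand grasping force optimization," *IEEE Trans. Robot. Automat.*, vol. 12, pp. 406–418, 1996.

[3] M. Buss, L. Faybusovich, and J. B. Moore, "Dikin-type algorithms for dextrous grasping force optimization," *Int. J. Robot. Res.*, vol. 17, pp. 831–839, 1998.

[4] L. Han, J. C. Trinkle, and Z. X. Li, "Grasp analysis as linear matrix inequality problems," *IEEE Trans. Robot. Automat.*, vol. 16, pp. 663–674, 2000.

[5] U. Helmke, K. Hüper, and J. B. Moore, "Quadratically convergent algorithms for optimal dextrous hand grasping," *IEEE Trans. Robot. Automat.*, vol. 18, pp. 138–146, 2002.

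[6] C. Roos and J.-Ph. Vial, "A polynomial method of approximate centers for linear programming," *Math. Program.*, vol. 54, pp. 295–305, 1992.

[7] L. Faybusovich, "On a matrix generalization of affine-scaling vector fields," *SIAM J. Matrix Anal. Appl.*, vol. 16, pp. 886–897, 1995.

[8] B. He, E. de Klerk, C. Roos, and T. Terlaky, "Method of approximate centers for semi-definite programming," *Optim. Methods Softw.*, vol. 7, pp. 291–309, 1997.

[9] E. de Klerk, *Aspects of Semidefinite Programming*. Dordrecht: Kluwer, 2002.

[10] Yu. Nesterov and M. J. Todd, "Self-scaled barriers and interior-point methods for convex programming," *Math. Oper. Res.*, vol. 22, pp. 1–42, 1997.

[11] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. Philadelphia, PA: SIAM, 1994.

[12] O. Güler, "Hyperbolic polynomials and interior point methods for convex programming," *Math. Oper. Res.*, vol. 22, pp. 350–377, 1997.

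[13] Yu. Nesterov and L. Tunçel, "Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems," arXiv:1412.1857, 2014.

[14] J. Dahl, L. Tunçel, and L. Vandenberghe, "New complexity bounds for primal–dual interior-point algorithms in conic optimization," arXiv:2509.10263, 2025, revised 2026.
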